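# Quadratic decision rules with small exact SDP reformulations over boxes are nearly separable

Claude

*Autonomous unpublished manuscript*

**Abstract** Separable quadratic decision rules give exact semi-definite program (SDP) reformulations of adjustable robust linear programs with fixed recourse and box uncertainty. We ask how far this class can be enlarged. Suppose that a linear class of quadratic rules in $q$ parameters contains the separable rules, and that non-negativity of its members on the box has an exact SDP representation of size $S$. We prove that the class is nearly separable: each parameter needs to be multiplied only by a fixed list of linear forms, of length polylogarithmic in $q$ and $S$. If the class is causal, meaning closed under deleting the coefficients of later parameters, then on every instance affine rules match its worst-case cost once the box is shrunk by a factor $O(\sqrt{\log S}\,\log^5 q)$. This is sharp up to powers of $\log q$. Without causality we obtain the factor $O(q^{1/4}\sqrt{\log S}\,\log^3 q)$. In contrast, an inexact SDP of polynomial size gains a factor $\sqrt q$ on an explicit instance. No complexity assumption is used.

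**Keywords** Adjustable robust optimization · Quadratic decision rules · Semi-definite representations · Extension complexity

**Mathematics Subject Classification** 90C17 · 90C22 · 90C20

## 1 Introduction

In an adjustable robust linear program, some decisions wait until uncertain data have been observed. Optimizing over all policies is intractable in general, so one fixes a class of decision rules. Affine rules lead to linear programs over boxes [2], but they can be far from optimal [3]. Polynomial rules are more flexible and are usually handled through conservative conic approximations [4, 20].

Another line of work seeks reformulations that are *exact*. General quadratic rules have one over an ellipsoid [19]. Over a box, where testing non-negativity of a quadratic is NP-hard, Chuong, Jeyakumar, Li and Woolnough [6] obtained one for separable quadratic rules. Many classes lie between the separable rules and all quadratic rules. Does any of them combine a small exact reformulation with a substantial advantage over affine rules?

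The closest earlier results concern spaces spanned by monomials. For these, Aboulker et al. [1] and Del Pia and Khajavirad [8] bound the size of linear formulations in terms of treewidth, and Khajavirad [12] gives sufficient conditions for SDP representability. For the space of all quadratics, strong SDP lower bounds follow from [15, 17]. Graph conditions do not settle our question, because a class need not have a sparse basis. For example, it may multiply each demand by a weighted sum of all earlier demands. We treat arbitrary subspaces and make the following contributions.

(i) We prove a converse to the representation theorem of [6]. A class with an exact representation of polynomial size has dimension $q\log^{O(1)}q$. Moreover, its members have the form $\alpha+u^Tz+\sum_i z_i\ell_i(z)$, where each $\ell_i$ lies in a fixed space of linear forms of dimension $\log^{O(1)}q$ (Theorem 2.1). Separable rules are the case $\ell_i\in\mathbb Rz_i$.

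(ii) We measure the *gain* of a class by the factor by which the box must shrink before affine rules match its worst-case cost on every fixed-recourse instance. For causal classes, the largest gain available at size $S$, where $4q\le S\le 2^q$, is $\sqrt{\log S}$ up to powers of $\log q$ (Theorem 3.1 and Corollary 3.5).

(iii) We show that exactness has a polynomial price, even without causality. Every class with an exact representation of polynomial size has gain at most $q^{1/4+o(1)}$, whereas the inexact S-procedure attains $\sqrt q$ (Example 3.4). We do not know whether the exponent $1/4$ can be reduced to zero.

Section 2 gives the structure theorem and Section 3 the bounds on the gain. Section 4 applies them to inventory-production management, and Section 5 lists open questions. The Appendix proves an embedding lemma.

## 2 Exact representations and near-separability

Consider the uncertain linear program

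$$\inf_{x,\,y(\cdot)}\{c^Tx+\varphi^Ty(z)\mid A(z)x+By(z)\le d(z)\},\tag{U}$$

where $A$ and $d$ are affine in $z\in\mathbb R^q$ and the recourse matrix $B$ is fixed. After normalizing each coordinate, the uncertainty set is $\mathcal U_\rho:=[-\rho,\rho]^q$. Throughout, $q,S\ge2$, and $C$ denotes an absolute constant that may change between occurrences.

Let $V$ be a subspace of the symmetric $q\times q$ matrices with zero diagonal. It defines the class

$$\mathcal Q_V:=\{\alpha+u^Tz+z^T(W+Q)z\mid \alpha\in\mathbb R,\ u\in\mathbb R^q,\ W\text{ diagonal},\ Q\in V\}.$$

Every linear space of quadratics containing the separable ones has this form, and [6] treats $V=\{0\}$. Members with $W=0$ are multilinear, so they attain their extrema over a box at vertices. Let $\mathcal N_V$ be the cone of multilinear members that are non-negative on $\mathcal U_1$.

We call $V$ **exact of size $S$** if $\mathcal N_V$ is a projection of the solution set of a linear matrix inequality of order at most $S$. Block-diagonal systems are allowed and equations are free. Any reformulation that describes the feasible rules exactly, as that of [6] does, provides such a representation: apply it to the single constraint $y(z)\ge0$ and set $W=0$.

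For $I\subseteq[q]:=\{1,\dots,q\}$, let $V|_I$ be the space of $I\times I$ principal submatrices of members of $V$. Write $E_{ij}:=e_ie_j^T+e_je_i^T$.

**Theorem 2.1 (Near-separability)** *Let $V$ be exact of size $S$.*

*(a) For every $I\subseteq[q]$, we have $\dim V|_I\le C|I|\log S\,\log^{3/2}q$.*

*(b) There are spaces $\mathcal L_1,\dots,\mathcal L_q$ of linear forms, each of dimension at most $C\log^6S\,\log^{10}q$, such that every member of $\mathcal Q_V$ can be written as*
$$\alpha+u^Tz+\sum_{i=1}^q z_i\ell_i(z),\qquad \ell_i\in\mathcal L_i .$$

Both parts rest on the following obstruction, which adapts the minor argument of [1] to subspaces.

**Definition 2.2** A *$K_r$-model* in $V$ consists of disjoint non-empty sets $I_1,\dots,I_r\subseteq[q]$ with union $I$, signs $\sigma\in\{\pm1\}^I$, and a matrix $Q^0\in V|_I$ such that:

- $\sigma_i\sigma_jQ^0_{ij}\ge0$ for all $i,j$, and the components of the support graph of $Q^0$ are $I_1,\dots,I_r$;
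- for all $a\ne b$, there are $i\in I_a$ and $j\in I_b$ with $E_{ij}\in V|_I$.

**Lemma 2.3** *If $V$ is exact of size $S$ and has a $K_r$-model, then $r\le C\log S$.*

*Proof* Let $\Phi$ be the face of $\mathcal U_1$ on which $z_i=1$ for all $i\notin I$. For $Q\in V|_I$, the function $z_I^TQz_I$ agrees on $\Phi$ with a multilinear member of $\mathcal Q_V$, because fixing coordinates creates only affine terms. For $x\in\{\pm1\}^r$, define a vertex $z(x)$ of $\Phi$ by $z_i(x)=\sigma_ix_a$ for $i\in I_a$.

Choose a multilinear $f_0\in\mathcal Q_V$ that equals $\sigma^TQ^0\sigma-z_I^TQ^0z_I$ on $\Phi$. On the vertices of $\Phi$, it is non-negative and vanishes exactly at the points $z(x)$.

Let $h$ be a multilinear quadratic that is non-negative on $\{\pm1\}^r$. By the second property of a model, some multilinear $f\in\mathcal Q_V$ satisfies $f(z(x))=h(x)$ for all $x$. Taking first $M_1$ and then $M_2$ large, we obtain
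$$f+M_1f_0+M_2\sum_{i\notin I}(1-z_i)\in\mathcal N_V,$$
and this function still equals $h(x)$ at $z(x)$.

Thus the slack matrix $(h(x))_{h,x}$ of the correlation polytope on $r$ variables is a submatrix of $(f(z))_{f\in\mathcal N_V,\,z\in\mathcal U_1}$. By the factorization theorem [10], the latter has positive semi-definite rank at most $S+1$. Hence the polytope has a semi-definite lift of order at most $S+1$.

The stable set polytope of any $r$-vertex graph is a projection of a face of this polytope. Pelleriti and Pokutta [17, Main Theorem 4] proved that, for an absolute $c_0>0$ and all large $r$, one of these stable set polytopes requires lifts of order at least $e^{c_0r}$. The claim follows. □

The recent preprint [17] affects only our exponents. Using instead the bound $2^{\Omega(r^{2/13})}$ of Lee, Raghavendra and Steurer [15] for the correlation polytope gives all our upper bounds with $\log S$ replaced by $\log^{13/2}S$.

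*Proof of Theorem 2.1(a)* Suppose that $\dim V|_{I_0}=k|I_0|$ with $k\ge1$. We show that two rounds of random restriction expose many monomials. If a random set $I$ contains each element independently with probability $p$, then every set function $\psi$ satisfies the Margulis–Russo identity
$$p\frac{d}{dp}\mathbb E\,\psi(I)=\mathbb E\sum_{i\in I}\big(\psi(I)-\psi(I\setminus i)\big).\tag{2.1}$$

First sample $I\subseteq I_0$ and take $\psi(I)=\dim V|_I$. The $i$th summand in (2.1) is the dimension of
$$L_i:=\{\ell\in\mathbb R^{I\setminus i}\mid e_i\ell^T+\ell e_i^T\in V|_I\}.$$
By the mean value theorem, the derivative in (2.1) equals $k|I_0|$ for some $p\in(0,1)$. The right side is then $k\,\mathbb E|I|$. Hence some non-empty $I$ satisfies $\sum_{i\in I}\dim L_i\ge k|I|$. Fix this $I$.

Next sample $J\subseteq I$ and put $F(p):=\sum_{i\in I}\mathbb E\dim L_i|_{J\setminus i}$. Then $F(1)\ge k|I|$ and $F(1/(2q))\le|I|/2$. The mean value theorem in the variable $\log p$ gives a $p$ with
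$$pF'(p)\ge \frac{k|I|}{2\log 2q}.$$
By (2.1), $pF'(p)$ is the expected number of pairs $(i,j)$ with $i\in I$, $j\in J\setminus i$ and $e_j\in L_i|_{J\setminus i}$. Independently, $i$ belongs to $J$ with probability $p$, and in that case $E_{ij}\in V|_J$. Therefore, for some non-empty $J$, the graph
$$H:=\{ij\mid E_{ij}\in V|_J\}$$
has at least $k|J|/(4\log 2q)$ edges.

A $K_r$ minor of $H$ gives a $K_r$-model: take $\sigma=\mathbf 1$, and let $Q^0$ be the sum of the $E_{ij}$ over spanning trees of the branch sets. A graph without a $K_r$ minor has at most $Cr\sqrt{\log r}$ edges per vertex [14, 18]. By Lemma 2.3, $H$ has no $K_r$ minor for some $r\le\min\{q+1,C\log S\}$. This proves (a). □

For (b), let $v_{ij}\in V^*$ be the functional $Q\mapsto Q_{ij}$. Subspaces $U_i\subseteq V^*$ *cover* the pair $ij$ if $v_{ij}\in U_i+U_j$.

A connected bipartite graph with $m$ edges is *$\tau$-mixing* if its simple random walk satisfies
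$$\tfrac12\le p^t(i,j)\,m/\deg(j)\le2$$
whenever $t\ge\tau$ and $j$ lies on the side reached from $i$ after $t$ steps.

**Lemma 2.4 (Covering an expander)** *Suppose that $V$ has no $K_r$-model, where $r\ge3$. Let $G$ be a $\tau$-mixing graph with vertices in $[q]$, where $\tau$ is a positive integer, and put $n:=60r^2\tau$. Then there are subspaces $U_i$, $i\in V(G)$, of dimension at most $n^2$ that cover at least a fraction $1/(64n)$ of the edges of $G$.*

The proof is in the Appendix.

*Proof of Theorem 2.1(b)* Choose $3\le r\le C\log S$ such that $V$ has no $K_r$-model. Start with $U_i=\{0\}$, and enlarge these spaces in rounds.

In each round, take a bipartite graph containing at least half of the uncovered pairs, say with $m$ edges. Apply the standard expander decomposition (cf. [11]): keep splitting along cuts of conductance less than $\eta:=1/(4\log_2 2m)$, and charge each cut to its side of smaller volume. Each of the $2m$ edge ends is charged at most $\log_2 2m$ times, and at most $\eta$ each time. So at least half of the edges survive, in vertex-disjoint graphs of conductance at least $\eta$.

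By Cheeger's inequality [16], the walk on each of these graphs has second eigenvalue at most $1-\eta^2/2$. Its spectrum is symmetric, so the graph is $\tau$-mixing with $\tau=\lceil C\log^3q\rceil$.

Apply Lemma 2.4 to each graph and add the resulting subspaces to the $U_i$. This covers a fraction at least $1/(256n)$ of the uncovered pairs. After $Cn\log q$ rounds all pairs are covered, and
$$\dim U_i\le Cn^3\log q\le C\log^6S\,\log^{10}q.$$

Write $v_{ij}=\alpha_{ij}+\alpha_{ji}$ with $\alpha_{ij}\in U_i$ and $\alpha_{ji}\in U_j$. Then
$$z^TQz=2\sum_i z_i\sum_{j\ne i}\alpha_{ij}(Q)z_j .$$
The $i$th inner sum depends linearly on $Q$, and only through the functionals in $U_i$. It therefore ranges over a space of dimension at most $\dim U_i$. Adjoining $z_i$ to this space gives $\mathcal L_i$. □

## 3 Exact quadratic rules and box uncertainties

The robust counterpart of (U) is

$$\operatorname{val}_V(\rho):=\inf\Big\{c^Tx+\max_{z\in\mathcal U_\rho}\varphi^Ty(z)\ \Big|\ A(z)x+By(z)\le d(z)\ \ \forall z\in\mathcal U_\rho,\ \ y_\nu\in\mathcal Q_V\ \ \forall\nu\Big\}.\tag{P}$$

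Each component $y_\nu$ may also be required to depend only on a prescribed set of parameters, its *information basis*. Thus (P) includes multi-stage problems. Let $\operatorname{val}_{\rm aff}(\rho)$ be the value with affine rules and the same information bases. The **gain** of $V$ is
$$\Gamma(V):=\inf\{\Gamma\ge1\mid \operatorname{val}_{\rm aff}(1/\Gamma)\le\operatorname{val}_V(1)\text{ for every instance}\}.$$

We first record an elementary observation. Replacing each $z_j^2$ in a rule by $\rho^2$ leaves its values at the vertices of $\mathcal U_\rho$ unchanged, and makes the constraints and the cost multilinear. Hence multilinear rules suffice in (P). In particular,
$$\operatorname{val}_{\{0\}}(\rho)=\operatorname{val}_{\rm aff}(\rho).\tag{3.1}$$
Any gain must therefore come from products of different parameters.

We call $V$ **causal** if, for all $Q\in V$ and $t\in[q]$, setting the rows and columns of $Q$ beyond $t$ to zero gives a member of $V$. Every space spanned by matrices $E_{ij}$ is causal. So is every space spanned by products of a parameter with linear forms in earlier parameters.

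**Theorem 3.1 (Gain of an exact class)** *Let $V$ be exact of size $S$.*

*(a) If $V$ is causal, then $\Gamma(V)\le C\sqrt{\log S}\,\log^5q$.*

*(b) In general, $\Gamma(V)\le Cq^{1/4}\sqrt{\log S}\,\log^3q$.*

*In both cases the affine solution keeps $x$ and the linear coefficients of the given quadratic solution, and changes only the constant terms.*

Put $\mathcal E:=\{Y\succeq0\mid Y_{ii}\le1\ \forall i\}$ and $\omega(P):=\max_{Y\in\mathcal E}\langle P,Y\rangle$. A *$V$-resolution* is a family $P_1,\dots,P_N\succeq0$, with $N\le q^2$, whose off-diagonal parts lie in $V$ and whose sum $D$ is diagonal.

**Lemma 3.2** *Let $\kappa\ge1$. If every $V$-resolution satisfies $\sum_g\omega(P_g)\le\kappa\operatorname{tr}D$, then $\Gamma(V)\le C\sqrt{\kappa\log q}$.*

*Proof* Let $\pi$ be the orthogonal projection onto $V$. We claim that the compact convex sets $\pi(\mathcal E+zz^T/\kappa)$, $z\in\{\pm1\}^q$, have a common point $X$.

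Otherwise, by Helly's theorem, some $N\le q^2$ of them have no common point. Let these correspond to $z^1,\dots,z^N$. Separating their product from the diagonal of $V^N$ gives $Q_g\in V$ with
$$\sum_gQ_g=0,\qquad \sum_g\Big(\omega(Q_g)+\kappa^{-1}(z^g)^TQ_gz^g\Big)<0 .$$
By SDP duality there are diagonal matrices $D_g\succeq0$ with $D_g\succeq Q_g$ and $\operatorname{tr}D_g=\omega(Q_g)$. The matrices $P_g:=D_g-Q_g$ form a resolution, and
$$\kappa\operatorname{tr}D<-\sum_g(z^g)^TQ_gz^g\le\sum_g\omega(P_g).$$
This contradicts the hypothesis and proves the claim.

For each vertex $z$, choose $Y\in\mathcal E$ with $\pi(Y+zz^T/\kappa)=X$. The Charikar–Wirth inequality [5] gives a number $1\le K\le C\log q$ such that
$$\omega(Q)\le K\max_{\eta\in\{\pm1\}^q}\eta^TQ\eta$$
for all symmetric $Q$ with zero diagonal. By separation, there is a random sign vector $\eta$ with $\mathbb E\eta_i\eta_j=Y_{ij}/K$ for $i\ne j$. Multiplying it by an independent random sign makes $\mathbb E\eta=0$.

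Let $\xi$ equal $\eta$ or $z/\sqrt{K\kappa}$, each with probability $1/2$. With $\rho:=1/(2\sqrt{K\kappa})$, we have
$$\xi\in\mathcal U_1,\qquad \mathbb E\xi=\rho z,\qquad \mathbb E\,\xi^TQ\xi=\frac{\langle Q,X\rangle}{2K}\quad(Q\in V).$$

Take a feasible multilinear rule $y$ on $\mathcal U_1$. In each component, replace $z^TQz$ by the constant $\langle Q,X\rangle/(2K)$. The resulting affine rule $\tilde y$ respects the information bases and satisfies $\tilde y(\rho z)=\mathbb E\,y(\xi)$. Taking expectations of the constraints and the cost shows that $(x,\tilde y)$ is feasible, at no greater worst-case cost, at every vertex of $\mathcal U_\rho$. It is therefore so on all of $\mathcal U_\rho$. □

The next lemma is a form of the leverage-score reweighting of Cohen et al. [7]. We include a proof.

**Lemma 3.3** *Let $(b_g)_{g\in G}$ be at most $\mu$ vectors spanning a space of dimension at most $d$, where $d,\mu>0$. There are $G'\subseteq G$ with $|G\setminus G'|\le\mu/2$ and numbers $K_{gh}$ such that*
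$$b_g=\sum_{h\in G}K_{gh}b_h\quad(g\in G'),\qquad \sum_{g\in G'}K_{gh}^2\le\frac{2d}{\mu}\quad(h\in G).$$

*Proof* Work in the span of the $b_g$. Put $\alpha:=2d/\mu$ and $M:=\varepsilon\,\mathrm{Id}+\sum_gw_gb_gb_g^T$, where $\varepsilon>0$. The function $\log\det M-\alpha\sum_g\log w_g$ attains its minimum over $w\in(0,1]^G$. At a minimizer,
$$w_gb_g^TM^{-1}b_g\le\alpha,$$
with equality if $w_g<1$. The left sides sum to at most $d$, so $G':=\{g\mid w_g=1\}$ omits at most $\mu/2$ indices.

Set $K_{gh}:=w_hb_h^TM^{-1}b_g$. Since $\sum_{g\in G'}b_gb_g^T\preceq M$, we get
$$\sum_{g\in G'}K_{gh}^2\le w_h^2b_h^TM^{-1}b_h\le\alpha.$$
For $g\in G'$, the error $b_g-\sum_hK_{gh}b_h=\varepsilon M^{-1}b_g$ has squared norm at most $\varepsilon\alpha$. Let $\varepsilon\to0$ along a sequence on which $G'$ is constant and $K$ converges. □

*Proof of Theorem 3.1* By Theorem 2.1(a), we have $\dim V|_I\le k|I|$ for all $I$, where $1\le k\le C\log S\log^{3/2}q$. Fix a resolution. If $P\succeq0$ and $I_1,\dots,I_m$ partition its index set, then $P\preceq m\bigoplus_aP|_{I_a}$. Consequently,
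$$\omega(P)\le m\sum_a\omega(P|_{I_a}).\tag{3.2}$$

**(a)** By causality, $V$ is the direct sum of spaces $\{e_t\ell^T+\ell e_t^T\mid\ell\in L_t\}$, where $L_t\subseteq\operatorname{span}(e_1,\dots,e_{t-1})$. Thus
$$\sum_{t\in I}\dim L_t|_I=\dim V|_I\le k|I|.$$
So at least half of the indices $t\in I$ have $\dim L_t|_I\le2k$. Removing these indices repeatedly partitions $[q]$ into at most $1+\log_2q$ sets $I$, on each of which $\dim L_t|_I\le2k$ for all $t\in I$.

Restrict the resolution to one such set and normalize it so that $\operatorname{tr}D=1$; the case $D=0$ is trivial. Put $\Omega:=\sum_g\omega(P_g)\ge1$. For families $u=(u_t)$ and $u'=(u'_t)$ of vectors, write
$$P[u,u']:=\sum_{t,j}P_{tj}\langle u_t,u'_j\rangle.$$
Choose vectors $u_{g,t}$ of norm at most one with $P_g[u_g,u_g]=\omega(P_g)$.

For each $t$, the vectors $(P_{g,tj})_{j<t}$, $g\in[N]$, span a space of dimension at most $2k$. Apply Lemma 3.3 with $\mu_0=N$, then to the omitted vectors with $\mu_1=N/2$, and so on. This partitions $[N]$ into $m:=1+\lfloor\log_2N\rfloor$ layers $G_{t,a}$, with $|G_{t,a}|\le\mu_a:=N/2^a$.

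Let $u^a_{g,t}$ equal $u_{g,t}$ if $g\in G_{t,a}$, and zero otherwise. Since $P_g\succeq0$,
$$\Omega\le m\sum_a\sum_gP_g[u_g^a,u_g^a].\tag{3.3}$$

Fix $a$. Lemma 3.3 supplies numbers $K^t_{gh}$, extended by zero, such that
$$P_{g,tj}=\sum_hK^t_{gh}P_{h,tj}\quad(g\in G_{t,a},\ j<t),\qquad \sum_g(K^t_{gh})^2\le\frac{4k}{\mu_a}.$$

We also use the standard dyadic factorization of triangular truncation. Put $\beta:=1+\lceil\log_2q\rceil$. Each initial segment of $[q]$ is a disjoint union of at most $\beta$ dyadic intervals, and each index lies in at most $\beta$ such intervals. Hence there are vectors $f_t,f'_j$ of squared norm at most $\beta$ with $\langle f_t,f'_j\rangle=\mathbf 1_{j<t}$. Define
$$\psi_{h,t}:=\bigoplus_gK^t_{gh}\,u^a_{g,t}\otimes f_t,\qquad \zeta_j:=\bigoplus_gu^a_{g,j}\otimes f'_j .$$
Then $\|\psi_{h,t}\|^2\le4k\beta/\mu_a$ and $\|\zeta_j\|^2\le\beta\mu_a$. The vectors $\zeta_j$ do not depend on $h$, and $\sum_hP_h=D$. The Cauchy–Schwarz inequality therefore gives
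$$\begin{aligned}
\sum_g\sum_{j<t}P_{g,tj}\langle u^a_{g,t},u^a_{g,j}\rangle
&=\sum_hP_h[\psi_h,\zeta]\\
&\le\Big(\sum_hP_h[\psi_h,\psi_h]\Big)^{1/2}D[\zeta,\zeta]^{1/2}\\
&\le\Big(\frac{4k\beta\,\Omega}{\mu_a}\Big)^{1/2}(\beta\mu_a)^{1/2}=2\beta\sqrt{k\Omega}.
\end{aligned}$$

The diagonal terms of each layer contribute at most one. By (3.3),
$$\Omega\le m^2\big(1+4\beta\sqrt{k\Omega}\big),$$
so $\Omega\le25m^4\beta^2k\le Ck\log^6q$. Undo the normalization and recombine the sets $I$ by (3.2). Lemma 3.2 then applies with $\kappa=Ck\log^7q$, which proves (a).

**(b)** Normalize so that $\operatorname{tr}D=1$. Put the indices with $D_{ii}\le1/q$ in one set, and group the others dyadically according to $D_{ii}$. This gives at most $C\log q$ sets. Each set $I$, of size $n$, satisfies $D|_I\preceq\theta\,\mathrm{Id}$ for some $\theta>0$ with $\theta n\le2$.

Fix such an $I$. For a pair $e\subseteq I$, put $a_e:=\theta^{-1}\sum_g|P_{g,e}|$. Positive semi-definiteness gives $a_e\le1$. For $0<t\le1$, let $E$ be the set of pairs with $a_e\ge t$, and let $m:=|E|$. We claim that
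$$m\le3kn^{3/2}/t.\tag{3.4}$$

We may assume that $m>2kn$. For $e\in E$, the matrix
$$R^e:=\theta^{-1}\sum_g\operatorname{sign}(P_{g,e})\,P_g|_I$$
has operator norm at most one. Its off-diagonal part lies in $V|_I$, and $R^e_e=a_e$. The squares of its entries sum to at most $n/2$ over all pairs, and to at most $2$ over the pairs meeting $e$.

Put $M_{ee'}:=R^e_{e'}/a_e$ for $e,e'\in E$. For $J\subseteq I$, the principal submatrix of $M$ indexed by the set $E(J)$ of pairs inside $J$ has unit diagonal and rank at most $k|J|$. Its squared Frobenius distance from the identity is therefore at least $|E(J)|-k|J|$.

Sample $J$ at rate $p:=2kn/m$. Two distinct pairs both survive with probability $p^4$ if they are disjoint, and $p^3$ otherwise. Taking expectations gives
$$\frac{p^2m}{2}=p^2m-kpn\le\frac m{t^2}\Big(\frac{p^4n}{2}+2p^3\Big).$$
Since $m\le n^2/2$, we have $pn\ge4$. Hence $t^2\le2p^2n$, which proves (3.4).

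Integrating (3.4) over $t$, together with $m\le n^2$, gives $\sum_ea_e\le Ckn^{3/2}\log q$. Since $\omega(P)\le\sum_{i,j}|P_{ij}|$, we obtain
$$\sum_g\omega(P_g|_I)\le Ck\sqrt q\,\log q.$$
By (3.2), Lemma 3.2 applies with $\kappa=Ck\sqrt q\log^3q$. This proves (b). □

The next example uses the familiar Hadamard gap for sums of absolute values.

**Example 3.4 (An inexact SDP does better)** Let $b\le q$ be a power of two. Let $h_1,\dots,h_b$ be the rows of a $b\times b$ Hadamard matrix, acting on the first $b$ parameters. Minimize the worst case of $\sum_iy_i(z)$ subject to
$$-y_i(z)\le h_i^Tz\le y_i(z),\qquad i=1,\dots,b.$$

A feasible affine rule satisfies $y_i(0)=\tfrac12(y_i(z)+y_i(-z))\ge|h_i^Tz|$ on $\mathcal U_\rho$. Hence $y_i(0)\ge\rho b$, and $\operatorname{val}_{\rm aff}(\rho)=\rho b^2$.

On the other hand, the rule $y_i(z):=((h_i^Tz)^2+b)/(2\sqrt b)$ satisfies
$$y_i(z)\pm h_i^Tz=\frac{(h_i^Tz\pm\sqrt b)^2}{2\sqrt b},\qquad b^{3/2}-\sum_iy_i(z)=\frac{\sqrt b}{2}\sum_{j\le b}(1-z_j^2).$$
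These are S-procedure certificates on $\mathcal U_1$: sums of squares of affine functions plus non-negative multiples of the $1-z_j^2$. Searching for general quadratic rules with such certificates is an SDP of polynomial size.

For $b=q$, this inexact SDP has value at most $q^{3/2}$, which is a factor $\sqrt q$ below the affine value. In contrast, $\operatorname{val}_V(1)\ge q^2/\Gamma(V)$. By Theorem 3.1, every class that is exact of polynomial size has value at least $q^{7/4-o(1)}$ on this instance, and at least $q^{2-o(1)}$ if it is causal.

**Corollary 3.5 (Size against gain)** *For $4q\le S\le2^q$, the largest gain of a causal class that is exact of size $S$ lies between*
$$\sqrt{\tfrac12\log_2(S/q)}\qquad\text{and}\qquad C\sqrt{\log S}\,\log^5q .$$
*In particular, for fixed $0<\gamma<1/2$, the least size at which a causal class attains gain $q^\gamma$ is $\exp(q^{2\gamma+o(1)})$.*

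*Proof* The upper bound is Theorem 3.1(a). For the lower bound, let $b$ be the largest power of two not exceeding $\log_2(S/q)$. Split $[q]$ into blocks of size $b$, with possibly one smaller block, and let $V$ be spanned by the $E_{ij}$ inside blocks. This space is causal.

As in [6], a member is non-negative exactly when its constant term can be shared among the blocks so that each block function is non-negative. For multilinear members this takes at most $q2^b\le S$ linear inequalities, one for each vertex of each block. Example 3.4 gives $\Gamma(V)\ge\sqrt b$. □

The same class has dimension at least $qb/8$. So Theorem 2.1(a) is also sharp up to powers of $\log q$ in this range.

## 4 Applications: inventory-production management

In the model of [2, 6], the demand in period $t$ is $d_t=d_t^*(1+z_t)$ with $|z_t|\le\delta$. There are $q$ periods, and production in period $t$ may depend on $d_1,\dots,d_{t-1}$. Capacities, inventory bounds and costs are linear, so the model is an instance of (P).

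**Separable rules.** By (3.1), the separable quadratic model and the affine model have the same worst-case value at every level $\delta$, and are feasible at the same levels. The differences reported in [6, Table 1] are averages of realized costs, which neither model optimizes. Such averages can vary considerably among worst-case optimal rules [9], and our results make no claim about them.

**Richer rules.** In [6], the rule for period $t$ is obtained by setting the coefficients of unobserved demands to zero. If this is done with any linear class of quadratics containing the separable ones, the span of the rules for all periods is causal. Suppose that this span is exact of polynomial size. By Theorem 3.1(a) and rescaling, any plan from it that is feasible at level $\delta$ yields an affine plan that is feasible at level $\delta/(C\log^{11/2}q)$, at no greater worst-case cost. This bound is asymptotic and is not intended as a numerical estimate for short horizons.

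**Several products.** Suppose that each period reveals at most $b$ parameters, and that the class is closed under truncation only at the ends of periods. Split the parameters into $b$ sets, each containing at most one parameter per period. The restriction to each set is causal. By (3.2), Theorem 3.1(a) then holds with an extra factor $\sqrt b$.

## 5 Conclusion and further work

Among linear classes of quadratic rules that extend the separable class, a small exact SDP representation over a box forces near-separability. For causal classes and fixed recourse, it also confines the worst-case gain over affine rules to $\sqrt{\log S}$, up to powers of $\log q$. A polynomial gain at polynomial size therefore requires giving up exactness or causality, and the gain $\sqrt q$ requires giving up exactness.

We have not determined whether a non-causal class that is exact of polynomial size can have a polynomial gain. Rules of higher degree remain open. So do reformulations that preserve optimal values without describing the feasible rules.

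## 6 Appendix: Proof of Lemma 2.4

Suppose that every choice of subspaces of dimension at most $n^2$ covers less than a fraction $1/(64n)$ of the edges of $G$. We construct a $K_r$-model. Random walks are a standard way to find minors in expanders [13]. Here we must also control the linear dependencies among all pairs of the chosen vertices.

**The pattern.** Let $T_0$ have vertices $(a,b)$ with $a\ne b$ in $[r]$. For each $a$, join the vertices $(a,b)$ in a path. Also add a *link* between $(a,b)$ and $(b,a)$. All degrees are two or three.

Put $L:=2\tau$, and replace every edge of $T_0$ by a path of length $20L$, called a *wire*. The resulting graph $T$ is bipartite and has at most $n$ vertices and at most $n$ edges.

For an edge $e=uu'$ of $T$, let $N_u$ and $N_{u'}$ be the sets of vertices at distance less than $L$ from $u$ and from $u'$ in $T-e$. They are disjoint. A pair *crosses* $e$ if it has one vertex in each of them.

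Given a homomorphism $\phi:T\to G$, call $e$ *good* if
$$v_{\phi(u)\phi(u')}\notin\operatorname{span}\{v_{\phi(w)\phi(w')}\mid \{w,w'\}\text{ does not cross }e\}.$$

**Step 1: some homomorphism makes every edge good.** Match the two sides of $T$ with those of $G$. Choose a side-preserving homomorphism $\phi$ with probability proportional to
$$\prod_{w\in V(T)}\deg_G(\phi(w))^{\,1-\deg_T(w)}.$$

Fix $e=uu'$, let $O$ be the complement of $N_u\cup N_{u'}$, and condition on $\phi|_O$. The edges meeting $N_u\cup N_{u'}$ form a tree with at most one branching vertex. Its leaves lie in $O$. On this tree, $\phi$ has the law of the following process, conditioned on the images of the leaves: map $e$ to a uniform edge of $G$, and map each further vertex to a uniform neighbour of the image of its parent.

Consider how the likelihood of the leaf images depends on the image of $e$.

- On a side with no branching at distance less than $\tau$, the first $\tau$ steps mix. The likelihood of that side varies by a factor of at most $4$.
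- On a side with such a branching, the two legs after it have length greater than $\tau$. The likelihood varies by a factor of at most $16$.

Hence each edge of $G$ has conditional probability at most $64/|E(G)|$ of being the image of $e$.

For each vertex $i$ on the side of $\phi(u)$, independently sample $\phi|_{N_u}$ from its law given $\phi|_O$ and $\phi(u)=i$. Let $U_i$ be spanned by the functionals of all pairs in the resulting image of $O\cup N_u$. Define $U_j$ on the other side of $G$ in the same way, using $N_{u'}$. These spaces have dimension at most $n^2$.

Given $\phi|_O$, $\phi(u)=i$ and $\phi(u')=j$, the restrictions of $\phi$ to $N_u$ and $N_{u'}$ are independent and have exactly the sampled laws. Also, a pair fails to cross $e$ exactly when it lies in $O\cup N_u$ or in $O\cup N_{u'}$. Thus the conditional probability that $e$ is not good equals $\Pr(v_{ij}\in U_i+U_j)$.

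It follows that $e$ fails to be good with probability at most $64$ times the expected fraction of covered edges. This is less than $1/n$. By the union bound, some $\phi$ makes every edge good.

This $\phi$ is injective. Indeed, suppose that $\phi(u)=\phi(w)$ with $u\ne w$, and let $e=uu'$ begin a shortest path from $u$ to $w$. Then $w\notin N_u$, because $T$ has no cycle shorter than $2L$. So $\{w,u'\}$ does not cross $e$, yet it has the same functional as $e$. This contradicts goodness.

We now identify $V(T)$ with its image. For every edge $e$ of $T$, goodness gives a matrix $Q^e\in V|_{V(T)}$ that is non-zero on $e$ and supported on pairs crossing $e$. Let $H$ be the union of these supports. It contains $T$.

**Step 2: separating the wires.** Number the vertices of each wire $0,\dots,20L$. Let $\Pi$ be a shortest path in $H$ from position $4L$ to position $16L$, among paths in this wire whose positions increase. It is induced, because a chord would shorten it. Delete all vertices strictly between these positions that are not on $\Pi$, and restrict every $Q^e$ to the surviving vertices.

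Call the edge of $\Pi$ that passes from a position at most $10L$ to a larger position the *bridge* of the wire. Assign positions at most $10L$ to the initial end of the wire, and the others to its final end. This partitions the surviving vertices into *cells* $J_u$, $u\in V(T_0)$, each connected in $H$.

If $e=(t,t+1)$ with $5L\le t<15L$, then $Q^e$ is now supported on the unique edge of $\Pi$ that passes over $e$. For every other edge $e$, the support of $Q^e$ lies within distance $6L$ of one end of its wire.

Thus each $Q^e$ is supported either inside one cell or on one bridge. Every bridge $ij$ is an edge of $H$, so some $Q^e$ is a non-zero multiple of $E_{ij}$.

**Step 3: choosing signs.** Each cell contains at most three ends of bridges, which we call terminals. Shrink the cell to a minimal set that contains its terminals and is connected in $H$.

The graph $H[J_u]$ then has at most one cycle, and that cycle is a triangle. To see this, consider a 2-connected block with at least three vertices. Each of its vertices, together with everything attached to the block at that vertex, must contain a terminal; otherwise this part could be deleted. So the block is a triangle. A second such block would require a fourth terminal.

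Let $I$ be the union of the shrunken cells. A generic combination of the matrices $Q^e|_I$ supported in $J_u$ gives a matrix $Q^{(u)}\in V|_I$ whose support is exactly $H[J_u]$. Replacing it by its negative if necessary, we make the product of its entries around the triangle positive, if there is a triangle. There are then signs $\sigma$ on $J_u$ with $\sigma_i\sigma_jQ^{(u)}_{ij}>0$ on every edge of $H[J_u]$.

Finally, put
$$I_a:=\bigcup_{b\ne a}J_{(a,b)},\qquad Q^0:=\sum_uQ^{(u)}+\sum_{ij}\sigma_i\sigma_jE_{ij},$$
where the second sum runs over the bridges of the wires that are not links. The support of $Q^0$ has components $I_1,\dots,I_r$. The bridges of the links supply a matrix $E_{ij}\in V|_I$ between every two of them. This is a $K_r$-model, contrary to the hypothesis. □
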